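# On the Number of Mass Points Needed by Molecular Receivers with Non-Identical Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver with $N$ two-state ligand receptors, driven by i.i.d. concentrations, is considered. Tahmasbi and Fekri showed that $(N+4)/2$ concentration levels achieve the i.i.d. capacity when all receptors share one continuous, strictly increasing binding curve. General convexity arguments give only $2^N$. We show that this saving is lost entirely when each receptor may have its own such curve. For every $N$ and every unbinding probability in $(0,1)$, we construct a receiver whose unique optimal i.i.d. input has exactly $2^N$ mass points, although its i.i.d. capacity is below one bit. We also find how many levels are needed, in the worst case over the curves, to come within $e^{-L}$ of the i.i.d. capacity. For a fixed unbinding probability, large $N$ and $\log N\le L\le N^2$, the number is $\exp\Theta\big(\sqrt{L\log(eN^2/L)}\big)$.

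## I. Introduction

In concentration-based molecular communication, a cell reads a message through receptors that bind and release ligands at random. Every concentration level in a code has to be produced by the transmitter, and it adds variables to any computation of the capacity. It is therefore useful to know how many levels a good input needs.

This question has mostly been studied for identical receptors. Without memory they form a binomial channel [1]. For $N$ trials, the support of its optimal input is shown in [2] to have size at least of order $\sqrt{N\log\log N}$ and at most about $N/2$. In [3], one receptor is modeled as a two-state Markov channel, and a binary i.i.d. input is proved optimal. In [4], several identical receptors with binary input are treated in the limit of short time steps. The number of mass points needed to come within $\varepsilon$ of capacity is studied in [5] for the amplitude-constrained Gaussian channel.

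The closest work to ours is that of Tahmasbi and Fekri [6]. Their receiver has $N$ Markov receptors, and hence $2^N$ outputs. They assume only that the common binding curve is continuous and strictly increasing, and they prove that $(N+4)/2$ levels achieve the i.i.d. capacity. They also point out that a direct use of Carathéodory's theorem would give an exponential bound. One might expect a polynomial bound to survive when the receptors differ, since the input is still a scalar, all responses increase with it, and the receptors are conditionally independent.

We show that no improvement on $2^N$ survives (Theorem 2). The example can even be realized by chemically identical receptors exposed to different background concentrations. We then allow a gap $\varepsilon\le1/N$ to the i.i.d. capacity. For large $N$, we determine the logarithm of the worst-case number of levels up to factors that depend only on the unbinding probability (Theorems 3 and 4). The main obstacle in both constructions is that the input controls how often each receptor is free. The information rate therefore need not be concave, and first-order conditions do not certify optimality.

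All results concern i.i.d. inputs and worst-case binding curves. We do not address whether $(N+4)/2$ is tight for a common curve.

Section II fixes the notation, and Section III describes the channel. The results are proved in Section IV, with two lemmas deferred to the Appendix.

## II. Notations and Preliminaries

Logarithms are natural, $h$ is the binary entropy function, $D(\cdot\|\cdot)$ is relative entropy, and $\|\cdot\|$ is the $\ell^1$ norm. We write $[N]=\{1,\dots,N\}$. Inequalities between vectors hold in every coordinate.

For $a\in[0,1]^N$, let $W_a$ be the law on $\{0,1\}^N$ of independent bits with means $a_1,\dots,a_N$. A subscript $S\subseteq[N]$ denotes restriction to the coordinates in $S$. The *size* of a polynomial is the sum of the absolute values of its coefficients.

Given distinct points $a^1\le\dots\le a^K$, the *polygon* with these vertices is the path formed by the edges $\{(1-s)a^k+sa^{k+1}:0\le s\le1\}$.

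## III. Stochastic Model of the Channel

The model is that of [6], except that the binding curve may depend on the receptor.

*1) Input:* The concentrations $X_1,X_2,\dots$ are i.i.d. on $[0,M]$.

*2) Output:* The output $Y_i\subseteq[N]$ is the set of receptors that are unbound at epoch $i$. The initial state $Y_0$ is independent of the input.

*3) Channel State Transition:* Given the input $x$, the receptors move independently. If receptor $j$ is unbound, it binds with probability $\alpha_j(x)$. If it is bound, it unbinds with probability $\beta\in(0,1)$. We fix $\beta$ and put $b=\min(\beta,1-\beta)$.

**Definition 1.** A *receiver* is a map $\alpha=(\alpha_1,\dots,\alpha_N):[0,M]\to(0,1)^N$ with continuous, strictly increasing coordinates. A *weak receiver* has continuous, nondecreasing coordinates with values in $[0,1]$.

Every polygon in $[0,1]^N$ defines a weak receiver. We identify an input law with the law $P$ of $A=\alpha(X)$. Given $A$, let $Z$ have law $W_A$, so that $Z_j=1$ means that receptor $j$ binds if it is free. The law of $Z$ is $Q=\mathbb E W_A$. The output is a Markov chain whose transition matrix $T_Q$ is linear in $Q$.

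*4) Capacity:* The i.i.d. capacity is $C_{iid}=\lim_n\max_P\frac1nI(X^n;Y^n)$.

**Definition 2.** $K_N(\varepsilon)$ is the least integer $K$ such that every receiver with $N$ receptors has an i.i.d. input with at most $K$ mass points and information rate at least $C_{iid}-\varepsilon$.

## IV. Results

We first collect the properties of the rate that the constructions use.

**Proposition 1.**

1. For every law $Q$ on $\{0,1\}^N$, the matrix $T_Q$ has a unique stationary law $\pi_Q$, which is smooth in $Q$. Let $\dot\pi_Q$ be its derivative and let $\Delta=Q'-Q$. Then
$$
\|\pi_{Q'}-\pi_Q\|,\ \|\dot\pi_Q\Delta\|\le\frac Nb\|\Delta\|,\qquad \|\pi_{Q'}-\pi_Q-\dot\pi_Q\Delta\|\le\frac{N^2}{b^2}\|\Delta\|^2.\tag{1}
$$

2. Put $I_S(P)=I(A;Z_S)$ and $u_j=\beta/(\beta+\mathbb EA_j)\ge\beta/2$. The information rate is
$$
R(P)=\sum_S\pi_Q(S)I_S(P)=\sum_S\pi_Q(S)H(Z_S)-\sum_ju_j\mathbb Eh(A_j),\tag{2}
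$$
and $C_{iid}=\max_PR(P)$. The rate is continuous in $\alpha$ for the supremum norm, uniformly over input laws.

3. Let $P,P'$ have compact support in $(0,1)^N$, and let $P_t=(1-t)P+tP'$. Then $\frac d{dt}R(P_t)=\int f_{P_t}\,d(P'-P)$, where
$$
f_P(a)=\sum_S\pi_Q(S)D(W_{a,S}\|Q_S)+\sum_S[\dot\pi_Q(W_a-Q)](S)\,I_S(P)-R(P).\tag{3}
$$
Moreover, $\int f_P\,dP=0$ and
$$
f_P(a)=-\sum_ju_jh(a_j)+\sum_zW_a(z)g_P(z),\tag{4}
$$
where
$$
g_P(z)=-\sum_S\pi_Q(S)\log Q_S(z_S)+\sum_S[\dot\pi_Q(\delta_z-Q)](S)\,I_S(P)-R(P).
$$

4. Call a polygon in $(0,1)^N$ *$\gamma$-convex* if, for every law $P$ on it, $d^2f_P/ds^2\ge2\gamma>0$ along every edge. For a law $P$ on such a polygon, form $\tilde P$ by replacing each point $(1-s)a^k+sa^{k+1}$ with the mixture $(1-s)\delta_{a^k}+s\delta_{a^{k+1}}$. Then
$$
R(\tilde P)\ge R(P)+\gamma\,\mathbb E_P[s(1-s)].\tag{5}
$$

*Proof.* 1) Run two copies of the chain with the same vectors $Z$ and the same unbinding coins. A receptor on which the copies agree keeps agreeing. Any other receptor agrees after one step with probability at least $b$. Hence $\|\nu T_Q^k\|\le N(1-b)^k\|\nu\|$ for every vector $\nu$ with zero sum.

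It follows that $\pi_Q$ is unique. It is smooth because it is the unique solution of a linear system with coefficients affine in $Q$. On zero-sum vectors, $\Gamma=\sum_{k\ge0}T_Q^k$ has norm at most $N/b$. Stationarity gives $\pi_{Q'}-\pi_Q=\pi_{Q'}T_\Delta\Gamma$, so $\dot\pi_Q\Delta=\pi_QT_\Delta\Gamma$. Now (1) follows from $\|\nu T_\Delta\|\le\|\nu\|\|\Delta\|$, which holds for all $\nu$.

2) As in [6], the Markov property gives $I(X^n;Y^n)=\sum_iI(X_i;Y_i|Y_{i-1})$. Given $Y_{i-1}=S$, the new output consists of $Z_S$ and coins independent of the input. Part 1 then gives convergence to (2), uniformly in $P$. Here $u_j$ is the stationary probability that receptor $j$ is unbound. Finally, $R$ is a continuous function of the finitely many bounded quantities $Q(z)$ and $\mathbb Eh(A_j)$. This gives the continuity statement and the existence of a maximizer.

3) The derivative of $I_S$ in the direction $\delta_a-P$ is $D(W_{a,S}\|Q_S)-I_S(P)$. The product rule gives (3), and expanding the divergence gives (4).

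4) For each $t$, we have $\int f_{P_t}\,d(\tilde P-P)\ge\gamma\,\mathbb E_P[s(1-s)]$. Integrate over $t$. ∎

The next bound is the classical output-size argument [7], applied to (2).

**Theorem 1.** *Every weak receiver has an optimal i.i.d. input with finitely many mass points $a$ whose vectors $W_a$ are linearly independent. In particular, $2^N$ mass points suffice.*

*Proof.* By Lemma 1 in the Appendix, some maximizer has finite support. Suppose that $\sum_kc_kW_{a^k}=0$ on its support, with $c\ne0$. Then $\sum_kc_k=0$. Moving the weights along $\pm c$ keeps $Q$ fixed, so $R$ changes affinely by (2). Move in a direction in which $R$ does not decrease until a weight vanishes, and repeat. ∎

**Theorem 2.** *For every $N\ge1$ and $\beta\in(0,1)$, there is a receiver with $N$ receptors and $C_{iid}<\log2$ whose optimal i.i.d. input is unique and has exactly $2^N$ mass points.*

*Proof.* We add receptors one at a time, so that each new receptor splits every mass point in two.

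For a law $p$ on the vertices $a^1,\dots,a^K$ of a polygon, let $S\sim\pi_Q$ be independent of $(A,Z)$. Put $\hat p_k=\mathbb P(A=a^k\mid S,Z_S)$, and let $\mathbb E_k$ denote expectation given $A=a^k$. Call a polygon with vertices $a^1<\dots<a^K$ in $(0,1)^N$ *good* if:

- **(G1)** The vectors $W_{a^k}$ are linearly independent.
- **(G2)** It is $\gamma$-convex for some $\gamma>0$.
- **(G3)** On the simplex of vertex laws, $R$ has a unique maximizer $p^*$. This maximizer is interior, and the Hessian there is negative definite.
- **(G4)** $p_1^*>1/2$, and $\mathbb E_K\log(1-\hat p_K)<-4$ under $p^*$.

By (5), $p^*$ is the only optimal input on a good polygon. It thus suffices to construct a good polygon with $2^N$ vertices and $R(p^*)<\log2$.

*Step 1: One receptor.* Take the vertices $\delta$ and $1-\delta$, with $\delta<1/2$. Condition (G1) is clear, and (G2) follows from (4). With $m=\mathbb EA$,
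$$
R=\beta\,\frac{h(m)-h(\delta)}{\beta+m}<\log2 .
$$
This function vanishes at both ends and is positive between them. At a critical point, $\beta h'(m)=R>0$ and $R''=\beta h''(m)/(\beta+m)<0$. This proves (G3). It also gives $m<1/2$, that is, $p_1^*>1/2$.

As $\delta\to0$, the maximum of $R$ stays away from zero, and hence so does the optimal $m$. Given $A=1-\delta$, the event $\{S=\{1\},Z=1\}$ has probability at least $\beta/4$. On this event, $1-\hat p_2\le\delta/m\to0$. So (G4) holds for small $\delta$.

*Step 2: The new vertices.* Suppose that a good polygon with $K\ge2$ vertices in $(0,1)^N$ is given. Choose
$$
1=\lambda_0>\lambda_1>\dots>\lambda_K>0,\qquad \lambda_1,\dots,\lambda_{K-1}\in[1/20,\,1/10].
$$
For $w\in[0,1]^K$, define a random variable $\Lambda$ as follows. Given $A=a^k$, it equals $\lambda_k$ with probability $w_k$ and $\lambda_{k-1}$ otherwise, independently of $(S,Z)$. Put $\hat\Lambda=\mathbb E[\Lambda\mid S,Z_S]$.

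By (G4), we can choose $\lambda_K$ small, and $w^*\in(0,1)^K$ with $w_1^*$ and $1-w_K^*$ small, so that
$$
(1-w_1^*)p_1^*>\tfrac12,\qquad \mathbb E_K\log(\lambda_K+1-w_K^*\hat p_K)<-4.\tag{6}
$$
Under $(p^*,w^*)$, define
$$
c_k=\int_{\lambda_k}^{\lambda_{k-1}}\big(\log\lambda-\mathbb E_k\log\hat\Lambda\big)\,d\lambda .
$$

We claim that $c_1<0<c_K$. Nonnegativity of relative entropy gives $\mathbb E_1\log\hat p_1\ge\log p_1^*$. Since $\hat\Lambda\ge(1-w_1^*)\hat p_1$, it follows that $\mathbb E_1\log\hat\Lambda>-\log2$. The mean of $\log\lambda$ over $[\lambda_1,1]$ is at most $-1+\frac19\log10<-\log2$. Hence $c_1<0$.

At the other end, $\hat\Lambda\le\lambda_K+1-w_K^*\hat p_K$, so $\mathbb E_K\log\hat\Lambda<-4$. The mean of $\log\lambda$ over $[\lambda_K,\lambda_{K-1}]$ is at least $-1-\log20>-4$. Hence $c_K>0$.

By (G3), $f=f_{p^*}$ vanishes at every vertex. By (G2), its derivative at $a^k$ is therefore negative along $a^{k+1}-a^k$ when $k<K$, and positive along $a^k-a^{k-1}$ when $k>1$. These directions have positive coordinates. Using the claim at the two end vertices, we obtain vectors $v_k>0$ with
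$$
\nabla f(a^k)\cdot v_k=\kappa c_k\quad(1\le k\le K),\qquad \kappa=\frac{\beta}{1+\beta}.\tag{7}
$$
For small $\mu>0$, replace each $a^k$ by the two points
$$
\big(a^k,\ 1-\mu\lambda_{k-1}\big),\qquad \big(a^k+\mu v_k,\ 1-\mu(\lambda_k+\mu)\big).\tag{8}
$$
These $2K$ points form a strictly increasing sequence in $(0,1)^{N+1}$. We show that their polygon is good when $\mu$ is small.

*Step 3: Condition (G3).* Give the points (8) the weights $p_k(1-w_k)$ and $p_kw_k$, and call the resulting rate $R_\mu(p,w)$. The first $N$ receptors form a Markov chain by themselves. By the chain rule, $R_\mu$ is their rate plus
$$
\sum_{S\subseteq[N]}\pi(S\cup\{N+1\})\,I(X;Z_{N+1}\mid Z_S).
$$
Write the last coordinate as $1-\mu\Lambda_\mu$. In the following difference of entropies, the terms in $\log\mu$ cancel:
$$
I(X;Z_{N+1}|Z_S)=\mathbb Eh\big(\mu\mathbb E[\Lambda_\mu|Z_S]\big)-\mathbb Eh(\mu\Lambda_\mu)=\mu\,\mathbb E\big[\varphi_\mu(\Lambda_\mu)-\varphi_\mu(\mathbb E[\Lambda_\mu|Z_S])\big].
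$$
Here $\varphi_\mu(\lambda)=\lambda\log\lambda+\mu^{-1}(1-\mu\lambda)\log(1-\mu\lambda)$. This function is smooth at $\mu=0$, where it equals $\lambda\log\lambda-\lambda$.

At $\mu=0$, the new receptor is independent of the others and is unbound with probability $\kappa$. Consequently
$$
R_\mu(p,w)=R(p)+\mu F_\mu(p,w),
$$
where $F$ is jointly smooth up to $\mu=0$ and
$$
F_0(p,w)=\sum_kp_kw_k\nabla f_p(a^k)\cdot v_k+\kappa\,\mathbb E\big[\varphi_0(\Lambda)-\varphi_0(\hat\Lambda)\big].
$$

For fixed $p$, the variable $\hat\Lambda$ is affine in $w$, with $\partial\hat\Lambda/\partial w_k=\hat p_k(\lambda_k-\lambda_{k-1})$. At $(p^*,w^*)$, (7) therefore gives
$$
\partial F_0/\partial w_k=p_k^*\big(\nabla f(a^k)\cdot v_k-\kappa c_k\big)=0 .
$$
The second derivative of $F_0(p^*,\cdot)$ in a direction $\xi\neq0$ is
$$
-\kappa\,\mathbb E\Big[\hat\Lambda^{-1}\Big(\sum_k\xi_k\hat p_k(\lambda_k-\lambda_{k-1})\Big)^2\Big].
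$$
By (G1), the contribution of $S=[N]$ is strictly negative. Thus $w^*$ is the unique maximizer of $F_0(p^*,\cdot)$.

Any maximizer $(p,w)$ of $R_\mu$ satisfies $R(p)\ge R(p^*)-O(\mu)$ and $F_\mu(p,w)\ge F_\mu(p^*,w^*)$. By compactness, all maximizers tend to $(p^*,w^*)$ as $\mu\to0$. On a small fixed ball around this point, the Hessian of $R_\mu$ has the form
$$
\begin{pmatrix}-H_1&O(\mu)\\O(\mu)&-\mu H_2\end{pmatrix},
$$
with $H_1,H_2$ uniformly positive definite. A Schur complement shows that it is negative definite for small $\mu$. The map from $(p,w)$ to the $2K$ weights is onto the simplex and is a diffeomorphism between the interiors. This proves (G3). The maximum changes by $O(\mu)$, so it stays below $\log2$.

*Step 4: Conditions (G1) and (G4).* Apply to the last tensor factor of each $W$ the invertible linear map that sends $(\mu\lambda,1-\mu\lambda)$ to $(1,\lambda)$. The resulting vectors tend to $W_{a^k}\otimes(1,\lambda_{k-1})$ and $W_{a^k}\otimes(1,\lambda_k)$. These limits are linearly independent, which gives (G1).

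The first optimal weight tends to $(1-w_1^*)p_1^*>1/2$. Outside an event of probability $O(\mu)$, we have $Z_{N+1}=1$, and then the posterior of the last vertex tends to $w_K^*\hat p_K$. The exceptional event contributes a nonpositive amount to the expectation in (G4). Hence (6) gives (G4).

*Step 5: Condition (G2).* Let $P$ be any law on the new polygon. Obtain a law $P^0$ on the old polygon by keeping the edge parameters, setting $\mu=0$ and dropping the last coordinate. Uniformly in $P$,
$$
Q_P-Q_{P^0}\otimes\delta_1\to0,\qquad I_S(P)-I_{S\cap[N]}(P^0)\to0 .
$$
Also, $\pi_{Q\otimes\delta_1}$ is the product of $\pi_Q$ with a fixed law. The formula for $g_P$ therefore gives, uniformly in $P$,
$$
g_P(z,1)=g_{P^0}(z)+o(1),\qquad g_P(z,0)=O(\log(1/\mu)).
$$
By (4), $f_P(a,1-\mu\lambda)$ equals
$$
-\sum_{j\le N}u_jh(a_j)+\sum_zW_a(z)\big[(1-\mu\lambda)g_P(z,1)+\mu\lambda g_P(z,0)\big]-u_{N+1}h(\mu\lambda).
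$$

Consider an edge on which $a$ runs from $a^k+\mu v_k$ to $a^{k+1}$. The last term is convex, and the second derivative of the others is within $o(1)$ of that of $f_{P^0}$ on the old edge. The total is at least $2\gamma-o(1)$.

On an edge joining the two points in (8), $a$ moves at speed $O(\mu)$, while $\lambda$ moves at a speed of order one. The last term has second derivative at least $c\mu$ for some $c>0$, and the others contribute $O(\mu^2\log(1/\mu))$. This proves (G2) and completes the induction. ∎

**Remark 1.** The example is stable. Laws with fewer than $2^N$ mass points form a compact set, so their rates stay a fixed distance below $C_{iid}$. By Proposition 1, every receiver that is uniformly close enough also needs $2^N$ levels. Using Bernstein approximation, the curves can thus be taken to be polynomials.

**Remark 2.** For small $\mu$, the range of each new curve lies above all earlier ranges. Hence there is a single continuous, strictly increasing function $\alpha_0$ with $\alpha_j(x)=\alpha_0(x+2(j-1)M)$. So $2^N$ levels can be necessary for receptors that differ only in the background concentration they see.

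**Remark 3.** Additional structure can restore a linear bound. Suppose that $\alpha_j(x)=x/(x+k_j)$ with arbitrary $k_j>0$. The entries of $W_{\alpha(x)}$ are then polynomials of degree at most $N$ over a common denominator. By Theorem 1, $N+1$ levels suffice.

The proof of Theorem 2 gives no estimate of the loss caused by using fewer levels. A second construction provides one.

**Theorem 3.** *For every $\beta\in(0,1)$ there is $c>0$ with the following property. For all integers $n,d\ge1$ and $K=(n+1)^d$, there is a weak receiver with $N=nd+3$ receptors on which every i.i.d. input with at most $K+1$ mass points has rate at most $C_{iid}-K^{-cd}$.*

*Proof.* We use small binding probabilities $a=\mu\lambda$, where $\lambda$ lies in the box $[1/20,10^4N]^N$. Write $O^*(x)$ for a quantity bounded in absolute value by $K^{c'}x$, where $c'$ depends only on $\beta$ and not on $\mu$. Note that $K\ge2$ and $N\le K+2$. We take $\mu=K^{-c_0}$, with $c_0=c_0(\beta)$ large enough for each of the finitely many requirements below. In particular, all $a_j\le1/2$.

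*Step 1: Estimates for every law $P$ on the box.* We have $\mathbb P(Z\neq0)=O^*(\mu)$ and
$$
1-\pi_Q([N])\le\sum_j(1-u_j)=O^*(\mu).
$$
Since $Q(z)\ge(\mu/20)^N$, we also have $g_P=O^*(\log(1/\mu))$.

By (4), the Hessian of $f_P$ in $a$ has diagonal entries at least $\beta/(2\cdot10^4N\mu)$. Its other entries are at most $4\max|g_P|$ in absolute value. Hence
$$
\nabla^2f_P\succeq2\,\mathrm{Id}.\tag{9}
$$

Put $\rho(x,y)=x\log(x/y)-x+y$ and $\bar\lambda=\mathbb EA/\mu$. We claim that
$$
f_P(\mu\lambda)+R(P)=\mu\,\Phi(\lambda)+O^*(\mu^2),\qquad \Phi(\lambda)=\sum_j\rho(\lambda_j,\bar\lambda_j).\tag{10}
$$
To see this, write $D(W_a\|Q)=\sum_z\rho(W_a(z),Q(z))$.

- The term $z=0$ is $O^*(\mu^2)$, because $\rho(x,y)\le(x-y)^2/y$.
- The $j$th unit vector contributes $\mu\rho(\lambda_j,\bar\lambda_j)+O^*(\mu^2)$.
- The remaining $z$ have total mass $O^*(\mu^2)$ under both laws, and $\log(W_a(z)/Q(z))=O^*(1)$.

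Thus $D(W_a\|Q)=\mu\Phi(\lambda)+O^*(\mu^2)$. By data processing, every $D(W_{a,S}\|Q_S)$ and every $I_S(P)$ is $O^*(\mu)$. Substituting in (3) and using (1) proves (10).

*Step 2: The vertices.* There are $K+2$ vertices: a bottom vertex, one vertex for each word $\omega\in\{0,\dots,n\}^d$ in lexicographic order, and a top vertex. Let $P^*$ give mass $0.55$ to the bottom, $0.05/K$ to each word and $0.4$ to the top.

Take the functions $t_{i,l}$ and the number $s_d\ge K^{-11}$ from Lemma 2 in the Appendix. The coordinates $\lambda_j$ are as follows.

| Receptor | Bottom | Word $\omega$ | Top | Mean under $P^*$ |
|---|---|---|---|---|
| coding $(i,l)\in[d]\times[n]$ | $1/2$ | $1+t_{i,l}(\omega)$ | $5/4$ | $0.825+0.05\,\bar t_{i,l}$ |
| control | $1/2$ | $1+y(\omega)$ | $3-\bar y/8$ | $1.525$ |
| anchor 1 | $\xi_1$ | $\xi_1$ | $100\xi_1$ | $40.6\,\xi_1$ |
| anchor 2 | $\xi_2$ | $2\xi_2$ | $2\xi_2$ | $1.45\,\xi_2$ |

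In the table, a bar denotes the average over words. We choose $y,\xi_1,\xi_2$ so that $f_{P^*}$ vanishes at every vertex. Let $\zeta=s_d/40$. For a given $e\in[-\zeta,\zeta]^{K+2}$, we first make $\Phi(v)+e_v$ the same at all vertices $v$.

On the words, each coding term of $\Phi$ has derivative in $[0.1,0.2]$. By Lemma 2, the sum of these terms increases by at least $0.1s_d$ from each word to the next. After $e$ is added, it is still increasing, and its total increase is below $0.01$. The control term $\rho(1+y,1.525)$ decreases strictly on $[0,1/4]$, by more than $0.07$ in total. So there is a unique increasing function $y$, with values in $[0,1/4]$ and equal to zero at the first word, that makes $\Phi+e$ constant on the words.

It remains to compare the two end vertices with the first word. At $t=y=0$, the contributions to $\Phi$ have the following rounded values.

| Receptor | Bottom | Word | Top |
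|---|---|---|---|
| each coding receptor | $0.075$ | $0.017$ | $0.094$ |
| control | $0.467$ | $0.103$ | $0.555$ |
| anchor 1 | $35.90\,\xi_1$ | $35.90\,\xi_1$ | $30.74\,\xi_1$ |
| anchor 2 | $0.0784\,\xi_2$ | $0.0932\,\xi_2$ | $0.0932\,\xi_2$ |

At these three vertices, the actual $t$ and $y$ change the first row by less than $0.002$ and the second by less than $0.03$. Without the anchors, $\Phi+e$ at either end therefore exceeds its value at the first word by an amount in $[0.3,N]$. Anchor 1 cancels the excess at the top, and anchor 2 cancels the excess at the bottom. This determines $\xi_1,\xi_2\in[1/20,100N]$.

The resulting vertices are distinct and nondecreasing, lie in the box, and depend continuously on $e$. By (10), the continuous map
$$
e\mapsto\Big(\mu^{-1}\big(f_{P^*}(v)+R(P^*)\big)-\Phi(v)\Big)_v
$$
has entries $O^*(\mu)$, so it sends $[-\zeta,\zeta]^{K+2}$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. Then $f_{P^*}$ is constant on the vertices, and the constant is zero because $\int f_{P^*}\,dP^*=0$.

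Our receiver is the polygon through these vertices. Its edges have Euclidean length at least $\mu s_d/n$. By (9), it is $\gamma$-convex with $\gamma=(\mu s_d/n)^2$.

*Step 3: Global optimality.* Let $P$ be any law on the vertices. Write $Q^*,\pi^*$ for the laws induced by $P^*$. Put $\Delta=Q-Q^*$, $\mathcal D=D(Q\|Q^*)$ and $\delta\mathbb E=\mathbb E_P-\mathbb E_{P^*}$. We show that
$$
R(P)\le R(P^*)-\mathcal D/4.\tag{11}
$$

Since $\sum_z(\sqrt{Q(z)}-\sqrt{Q^*(z)})^2\le\mathcal D$, every event $E$ satisfies
$$
|\Delta(E)|\le\big(\sqrt{Q(E)}+\sqrt{Q^*(E)}\big)\sqrt{\mathcal D}.
$$
Apply this to events that omit $z=0$, and to the events $\{Z_i=Z_j=1\}$ with $i\ne j$. We obtain
$$
\|\Delta\|=O^*\big(\sqrt{\mu\mathcal D}\big),\qquad \delta\mathbb E\lambda_j,\ \ \delta\mathbb E[\lambda_i\lambda_j]=O^*\big(\sqrt{\mathcal D}/\mu\big).\tag{12}
$$

On the vertices, the indicators of the top and of the bottom are affine functions of the anchor coordinates, of size $O^*(1)$. Let $j$ be a coding receptor. By part 2 of Lemma 2 and the definition of $\psi$ there, $h(a_j)$ agrees on the words with a multilinear polynomial in $\lambda$ of degree at most two and size $O^*(\mu\log(1/\mu))$. Adding multiples of the two indicators extends this representation to all vertices, with the same bounds. The anchors are constant on the words, so they have such representations too. By (12),
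$$
\delta\mathbb Eh(A_j)=O^*\big(\sqrt{\mathcal D}\log(1/\mu)\big)\tag{13}
$$
for every receptor except the control. Since $\delta\mathbb Ef_{P^*}=0$ and $u_j\ge\beta/2$, (4) gives (13) for the control as well.

Define the vector $\ell(P)$ by
$$
\ell_S(P)=\mathbb E_PD(W_{A,S}\|Q_S^*)=I_S(P)+D(Q_S\|Q_S^*).
$$
Expanding the first expression and using (12) and (13) gives
$$
\ell_S(P)-\ell_S(P^*)=O^*\big(\sqrt{\mathcal D}\log(1/\mu)\big).
$$
Also $0\le\ell_S(P^*)\le N$. As $\pi_Q([N])\ge1/2$, we have $R(P)\le\pi_Q\cdot\ell(P)-\mathcal D/2$. By (3),
$$
\begin{aligned}
\pi_Q\cdot\ell(P)-R(P^*)={}&\mathbb E_Pf_{P^*}+(\pi_Q-\pi^*)\cdot\big(\ell(P)-\ell(P^*)\big)\\
&+(\pi_Q-\pi^*-\dot\pi_{Q^*}\Delta)\cdot\ell(P^*).
\end{aligned}
$$
The first term is zero. By (1) and (12), the other two sum to $O^*(\sqrt\mu\log(1/\mu))\,\mathcal D$, which is at most $\mathcal D/4$. This proves (11). Together with (5), it gives $C_{iid}=R(P^*)$.

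*Step 4: The loss.* We now fix $c_0$. By part 3 of Lemma 2, corrected at the two ends as in Step 3, the indicator of each vertex is a multilinear polynomial in $\lambda$ of degree at most $d$ and size $K^{O(d)}$. A multilinear monomial of degree $r$ has expectation $\mu^{-r}Q(E)$ for some event $E$. So every vertex law $P$ satisfies
$$
|P(v)-P^*(v)|\le K^{O(d)}\mu^{-d}\|\Delta\|\le K^{O(d)}\sqrt{\mathcal D}.\tag{14}
$$

Now let $P$ be any law on the polygon with at most $K+1$ mass points. Assign each mass point to a nearest end of its edge. Some vertex $v$ receives none, and therefore
$$
\tilde P(v)\le\mathbb E_P\min(s,1-s)\le2\,\mathbb E_P[s(1-s)].
$$
If $\mathbb E_P[s(1-s)]\ge1/(80K)$, then (5) gives a loss of at least $\gamma/(80K)$. Otherwise $\tilde P(v)\le1/(40K)$, while $P^*(v)\ge1/(20K)$. Applying (14) and (11) to $\tilde P$, and using $R(P)\le R(\tilde P)$, gives a loss of at least $K^{-O(d)}$. In both cases the loss is at least $K^{-cd}$ for a suitable $c=c(\beta)$. ∎

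This construction is optimal up to constant factors in the exponent. The matching upper bound uses local moment matching, a device familiar from the approximation of Gaussian mixtures [8].

**Theorem 4.** *Fix $\beta\in(0,1)$. Let $N\ge N_0(\beta)$ and $0<\varepsilon\le1/N$, and put $L=\min\{\log(1/\varepsilon),N^2\}$. Then*
$$
\log K_N(\varepsilon)=\Theta\Big(\sqrt{L\log(eN^2/L)}\Big),
$$
*where the implied constants depend only on $\beta$.*

*Proof.* The function $K_N$ is nonincreasing and at most $2^N$, so we may assume that $\varepsilon=e^{-L}$. Put $r=\log(eN^2/L)$ and $x=\sqrt{L/r}$. Then
$$
1\le r\le3\log N,\qquad \tfrac1{\sqrt3}\le x\le N,\qquad \log\frac{eN}x=\frac{1+r+\log r}2\in\Big[\frac r2,r\Big].\tag{15}
$$

*Upper bound.* Take any receiver, an optimal law $P$, and integers $1\le d\le N$ and $m\ge2N$. Cut the curve into at most $m$ pieces, on each of which $\sum_ja_j$ varies by at most $N/m$.

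On each piece, apply Lemma 1 to the conditional law. Preserve the expectations of all multilinear monomials of degree at most $d$ and of all $h(a_j)$. This gives a law $P'$ with at most $m\big((eN/d)^d+N\big)$ mass points. The last sum in (2) is unchanged.

Expand $W_a$ around the lower end $a^0$ of its piece. By monotonicity, $\|a-a^0\|\le N/m$. The terms of degree $k$ have total norm at most
$$
\sum_{|J|=k}2^k\prod_{j\in J}(a_j-a_j^0)\le\frac{(2N/m)^k}{k!}.
$$
The terms with $k\le d$ have equal expectations under $P$ and $P'$. Hence $\delta=\|Q-Q'\|\le2(2N/m)^{d+1}$.

If $\delta\le1$, a maximal coupling and Fano's inequality show that each $H(Z_S)$ changes by at most $N\delta+h(\delta/2)$. With (1), this gives $|R(P)-R(P')|\le4N^2\sqrt\delta/b$. The loss is therefore at most $\varepsilon$ for
$$
m=\Big\lceil2N\big(32N^4b^{-2}\varepsilon^{-2}\big)^{1/d}\Big\rceil .
$$
Since $\log N\le L$ and $\log N\le d\log(eN/d)$, we obtain
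$$
\log K_N(\varepsilon)=O\big(L/d+d\log(eN/d)\big).
$$
By (15), the choice $d=\lceil x\rceil$ gives $O(\sqrt{Lr})$.

*Lower bound.* It suffices to find a weak receiver with at most $N$ receptors on which all inputs of small support lose at least $2\varepsilon$. Indeed, adding receptors with constant curves does not change the rate. An arbitrarily small uniform perturbation then produces a receiver, and Proposition 1 controls the change in all rates. Let $\theta\le1/(2e)$ be a positive constant, to be chosen in terms of $\beta$.

Suppose first that $\theta x\ge1$. Apply Theorem 3 with $d=\lfloor\theta x\rfloor$ and $n=\lfloor N/(2d)\rfloor$. Then $nd+3\le N$ and $eN/x\le n+1\le eN/(\theta x)$. By (15),
$$
\log K\ge\frac\theta4\sqrt{Lr},\qquad cd\log K\le c\,\theta^2\big(1+\log(1/\theta)\big)L .
$$
Choose $\theta$ so that the last expression is at most $L/2$. Inputs with at most $K$ mass points then lose at least $\sqrt\varepsilon\ge2\varepsilon$.

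Suppose now that $\theta x<1$, so that $\sqrt{Lr}=xr=O(\log N)$. Use the polygon with vertices $(1^k,0^{N-k})$, $0\le k\le N$, and the uniform law on them. Then $Z_S$ is a function of the input. It takes $|S|+1$ values, each with probability at least $1/(N+1)$. By concavity of entropy, $I_S\ge|S|\log(N+1)/(N+1)$.

Since $\sum_S\pi_Q(S)|S|\ge N\beta/2$, we get $C_{iid}\ge(\beta/4)\log N$. An input with at most $N^{\beta/8}$ mass points has rate at most $(\beta/8)\log N$. For large $N$, it therefore loses at least $2\varepsilon$. ∎

**Remark 4.** For fixed $\beta$, polynomially many levels suffice for all receivers exactly when $\varepsilon\ge N^{-O(1)}$. A gap of $e^{-N}$ requires $\exp\Theta(\sqrt{N\log N})$ levels in the worst case. Exponentially many levels are required exactly when $\varepsilon\le e^{-\Omega(N^2)}$.

## V. Conclusion

The linear support bound of [6] does not extend to arbitrary receptor-dependent increasing binding curves. For that class, the worst-case number of levels needed to achieve the i.i.d. capacity is exactly $2^N$. Monotonicity does help when a gap to capacity is tolerated, and Theorem 4 measures this help up to constants in the exponent. The curves in our examples are designed for the purpose. It would be interesting to know which kinetic families, beyond that of Remark 3, admit a polynomial bound.

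## Appendix

The first lemma is a standard form of Carathéodory's theorem; see [6, Lemma 1] and [7].

**Lemma 1.** *Given a probability measure and $k$ bounded measurable real functions, there is a probability measure with at most $k+1$ mass points under which these functions have the same expectations.*

**Lemma 2.** *Let $n,d\ge1$, $K=(n+1)^d$ and $0<\mu\le1/2$. Put $\eta=K^{-8}$, $s_i=\eta(8n)^{-i}$ and*
$$
\psi(t)=\frac{2(1-\mu)}\mu\big[h(\mu)+\mu h'(\mu)t-h(\mu+\mu t)\big].
$$
*Then $s_d\ge K^{-11}$, and there are functions $t_{i,l}:\{0,\dots,n\}^d\to[-\eta,\eta]$, for $(i,l)\in[d]\times[n]$, with the following properties.*

1. *Each $t_{i,l}$ is nondecreasing in lexicographic order, and $\sum_lt_{d,l}$ increases by at least $s_d$ from each word to the next.*
2. *Each $\psi(t_{i,l})$ equals a multilinear polynomial in these functions, of degree at most two and size at most $4d$.*
3. *Every function on the words that is bounded by $1$ in absolute value equals a multilinear polynomial in these functions, of degree at most $d$ and size $K^{O(d)}$.*

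*Proof.* The bound on $s_d$ follows from $8n\le(n+1)^3$. We have $\psi(0)=\psi'(0)=0$ and
$$
\psi''(t)=\frac{2}{(1+t)(1-\nu t)},\qquad \nu=\frac\mu{1-\mu}\le1.
$$
Hence $|\psi(t)-t^2|\le|t|^3$ for $|t|\le1/4$.

We construct $t_{i,l}$, together with auxiliary functions $\tau_i$ and $q_i$, from the first $i$ digits of the word $\omega$. They will satisfy $|\tau_i|\le2(s_1+\dots+s_i)$ and $|q_i-\tau_i^2|\le\eta^3$. Start with $\tau_0=q_0=0$. Given the first $i-1$ digits, consider the equation
$$
\psi(t)-2\tau_{i-1}t+q_{i-1}=s_i^2.\tag{16}
$$
For $|t|\le\eta$, the left side differs from $(t-\tau_{i-1})^2$ by at most $2\eta^3<\frac34s_d^2$. Also $2\sum_is_i<\eta$. By the intermediate value theorem, (16) has roots $t^\pm\in[-\eta,\eta]$ with
$$
s_i/2<\pm(t^\pm-\tau_{i-1})<2s_i .
$$
Set $t_{i,l}=t^+$ if $l\le\omega_i$, and $t_{i,l}=t^-$ otherwise. Then define
$$
\tau_i=\frac1n\sum_lt_{i,l},\qquad q_i=\frac1{n^2}\Big(\sum_{l\ne l'}t_{i,l}t_{i,l'}+\sum_l\psi(t_{i,l})\Big).
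$$
The two required inequalities hold again.

1) We show by induction that, from each prefix of length $i$ to the next, no $t_{i,l}$ decreases and $\tau_i$ increases by at least $s_i/n$. If only the last digit changes, one $t_{i,l}$ moves from $t^-$ to $t^+$, an increase of more than $s_i$. Otherwise $\tau_{i-1}$ increases by at least $s_{i-1}/n=8s_i$, and so every $t_{i,l}$ increases by at least $4s_i$.

2) By (16), $\psi(t_{i,l})=s_i^2+2\tau_{i-1}t_{i,l}-q_{i-1}$. Substitute the definitions of $\tau_{i-1}$ and $q_{i-1}$. By induction, the result is multilinear, of degree at most two and size at most $4i$.

3) Given the first $i-1$ digits, the indicator of $\{\omega_i\ge l\}$ is $(t_{i,l}-t^-)/(t^+-t^-)$. So any function $F$ of the first $i$ digits can be written as $F_0+\sum_lF_lt_{i,l}$, where the $F_l$ depend only on the first $i-1$ digits and
$$
\sum_{l=0}^n\max|F_l|\le(1+4n/s_i)\max|F| .
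$$
Iterate from $i=d$ down to $i=1$. The resulting polynomial has at most one factor from each level in each monomial, and its size is at most $\prod_i(1+4n/s_i)=K^{O(d)}$. ∎
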